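# When Is Smoothing with State-Dependent Process Covariance Exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Kalman smoother of Aravkin and Burke evaluates the process covariance at the state being predicted. Its objective is a negative log posterior when a certain Gaussian integral does not depend on the previous state. We ask whether this can happen when the covariance is a fixed matrix times a nonconstant noise level. It cannot if the level is $C^2$ and attains its infimum, or if its Hessian is bounded above where the level is close to its infimum. Nevertheless, nonconstant bounded $C^\infty$ examples exist, and they can be prescribed arbitrarily near a point. When the infimum is attained, we find the exact threshold. In dimension $n$, a nonconstant example that rises by at most $\omega(r)$ within distance $r$ of a minimizer exists if and only if $\int_0 r^{n-1}\omega(r)^{-n/2}\,dr<\infty$. The examples are built using null controllability of the heat equation.

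## I. Introduction

Kalman smoothing can be posed as the minimization of a negative log posterior. Aravkin and Burke [1] extended this formulation to covariances that are $C^2$ functions of the state, motivated in part by tracking models whose process noise level depends on the turn rate. They retained the log determinants that are usually discarded, and gave a Gauss-Newton method for the resulting objective.

In their model, the covariance of the step from $x_{k-1}$ to $x_k$ is a function of $x_k$. The log determinant therefore need not normalize the transition density. This paper asks for which covariances it does, up to a constant.

Related questions arise in several areas. Density estimates whose bandwidth depends on the point of evaluation generally fail to integrate to one [2]. Implicit discretizations introduce Jacobian terms into maximum a posteriori (MAP) path estimation [3]. In the limit of small steps, our question becomes whether a driftless Itô diffusion preserves Lebesgue measure. The Fokker-Planck equation (see [4]) then forces the noise level to be harmonic, and so constant. That argument does not apply at a fixed step, where we show that its conclusion can fail.

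The closest work concerns identifiability of Gaussian location-scale mixtures. Bruni and Koch [5] proved identifiability for smooth families over a compact parameter set, and Ritov [6] discusses its failure when locations are unbounded. Nguyen and Nguyen [7] describe the signed measures annihilated by the Gaussian kernel using adjoint heat potentials, a device that we also use. Our problem has two further constraints. The locations must be distributed by Lebesgue measure, and each location must carry a single variance. The second constraint makes the problem nonlinear.

Section II formulates the question. Section III gives conditions that force a constant noise level. Section IV constructs nonconstant examples and shows that the integral condition of Section III is sharp. Section V applies the results to tracking models. The two longer proofs are in the appendix.

## II. The Normalizer of the Extended MAP Objective

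Let $\phi_Q$ be the centered Gaussian density with covariance $Q$. Given process functions $g_k$, measurement functions $h_k$ and data $z_k$, the objective $K$ of [1] satisfies

$$e^{-K(x)}\propto\prod_{k=1}^N\phi_{Q_k(x_k)}\big(x_k-g_k(x_{k-1})\big)\,\phi_{R_k(x_k)}\big(z_k-h_k(x_k)\big).$$

Each measurement factor is a probability density in $z_k$. The mass of a process factor is given by

$$Z_Q(y)=\int_{\mathbb R^n}\phi_{Q(x)}(x-y)\,dx .$$

When these masses are finite, dividing by them yields a Markov model. Up to a constant, its negative log posterior is

$$K(x)+\sum_{k=2}^N\log Z_{Q_k}\big(g_k(x_{k-1})\big).\tag{1}$$

We call $Q$ **exact** if $Z_Q$ is a finite constant. When the $g_k$ are onto, (1) differs from $K$ by a constant precisely when $Q_2,\dots,Q_N$ are exact.

Exactness is also a consistency requirement on $K$ itself. Appending an unobserved state and integrating it out multiplies $e^{-K}$ by $Z_{Q_{N+1}}(g_{N+1}(x_N))$. Unless this factor is constant, extending the horizon changes the inferred law of the past, although no data have been added.

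**Lemma II.1.** *If $Q(x)=\hat Q(Px)$ and $P$ has full row rank, then $Z_Q(y)=Z_{P\hat QP^T}(Py)$.*

*Proof.* Integrate first over the fibers of $P$. The covariance is constant on each fiber, so the formula for a Gaussian marginal applies. ∎

The lemma reduces two classes of models to the isotropic case. For a scalar function times a fixed matrix $\Sigma$, take $P=\Sigma^{-1/2}$. For a covariance that depends on one linear function of the state, take $P$ to be a row vector.

We therefore write $Q(x)=2q(x)I$, where the **noise level** $q:\mathbb R^n\to(0,\infty)$ is continuous. With the heat kernel $p_t(x)=(4\pi t)^{-n/2}e^{-|x|^2/4t}$, the level $q$ is exact when

$$\int p_{q(x)}(x-y)\,dx=c<\infty\qquad\text{for all }y.\tag{2}$$

We set $p_\infty=0$ and write $B_r$ for the open ball of radius $r$ about the origin.

## III. Rigidity of Exact Noise Levels

A *modulus* is a continuous nondecreasing function $\omega:[0,1]\to[0,\infty)$ that vanishes at $0$ and nowhere else. Put

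$$\mathcal I(\omega)=\int_0^1r^{n-1}\omega(r)^{-n/2}\,dr .$$

**Theorem III.1 (Rigidity).** *An exact noise level $q$ is constant under either of the following conditions.*

*(i) It has a global minimizer $x_0$, and $q(x)-q(x_0)\le\omega(|x-x_0|)$ near $x_0$ for a modulus with $\mathcal I(\omega)=\infty$.*

*(ii) For some $\eta,M>0$, it is $C^2$ and satisfies $\nabla^2q\preceq MI$ on $\{q<\inf q+\eta\}$.*

Condition (i) with $\omega(r)=Cr^2$ covers every $C^2$ level that attains its infimum. Neither condition restricts the growth of $q$.

The first step is to subtract the infimum.

**Lemma III.2.** *Suppose that (2) holds, and let $s=q-\inf q$. Then $c\le1$, and*

$$\int p_{s(x)+T}(x-y)\,dx=c\qquad\text{for all }T>0,\ y\in\mathbb R^n.\tag{3}$$

*Proof.* Denote the left side by $u_T(y)$, and let $\tau=\inf q$. If $\tau=0$, convolve (2) with $p_T$. If $\tau>0$, the same operation gives $p_\tau*u_T=c$. Then $e^{-|x|^2/4\tau}u_T(x)$ and $ce^{-|x|^2/4\tau}$ have the same finite two-sided Laplace transform, so $u_T=c$ almost everywhere. The identity $u_T=p_{T/2}*u_{T/2}$ gives (3) everywhere.

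Now let $a=s+1$, fix $\varepsilon>0$, and split the integral $c=\int p_{a(x)+T}(x)\,dx$ into two parts. Where $a(x)\ge\varepsilon\sqrt T|x|$, the integrand is at most $e^{1/(4\varepsilon^2)}p_{a(x)}(x)$, which is integrable. This part tends to zero as $T\to\infty$, by dominated convergence. After the substitution $x=\sqrt Tz$, the other part is at most

$$(4\pi)^{-n/2}\int\exp\Big(-\frac{|z|^2}{4(1+\varepsilon|z|)}\Big)dz .$$

This tends to $1$ as $\varepsilon\to0$. ∎

The next lemma shows that the immediate neighborhood of a flat minimum already contributes mass one, which leaves nothing for the other states.

**Lemma III.3.** *Let $s:\mathbb R^n\to[0,\infty]$ be measurable, with $\int p_{s(x)+T}(x)\,dx\le1$ for all $T>0$. Suppose that $s(x)\le\omega(|x|)$ for $|x|\le r_0$, where $\mathcal I(\omega)=\infty$. Then $s\in\{0,\infty\}$ almost everywhere.*

*Proof.* By Fatou's lemma, $W:=\int_{\{0<s<\infty\}}p_{s(x)}(x)\,dx\le1$. We must show that $W=0$.

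Fix $\varepsilon\in(0,1)$, and put $S_r=\{\varepsilon r\le|x|\le r\}$ and $G=\{s>\varepsilon^2|x|^2\}$. For $r\le r_0$ and $x\in G\cap S_r$,

$$p_{s(x)}(x)\ge(4\pi\omega(r))^{-n/2}e^{-1/(4\varepsilon^2)}.$$

Fubini's theorem gives

$$\int_0^{r_0}\frac{|G\cap S_r|}{r^n}\,\frac{r^{n-1}}{\omega(r)^{n/2}}\,dr\le C_\varepsilon W<\infty .$$

Since $\mathcal I(\omega)=\infty$, there are $r_j\to0$ with $|G\cap S_{r_j}|/r_j^n\to0$.

Let $T_j=\varepsilon r_j^2$. On $S_{r_j}\setminus G$ we have $s\le\varepsilon T_j$, and hence $p_{s+T_j}\ge(1+\varepsilon)^{-n/2}p_{T_j}$. The integral of $p_{T_j}$ over $G\cap S_{r_j}$ tends to zero. Applying Fatou's lemma to the remaining region $|x|>r_j$, we obtain

$$1\ge\liminf_j\int p_{s(x)+T_j}(x)\,dx\ge(1+\varepsilon)^{-n/2}\int_{\sqrt\varepsilon\le|z|\le1/\sqrt\varepsilon}p_1(z)\,dz+W .$$

Letting $\varepsilon\to0$ gives $W=0$. ∎

The two lemmas prove Theorem III.1(i). Part (ii) is proved in Appendix A.

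## IV. Constructing Exact Noise Levels

Theorem III.1 and the diffusion limit both suggest that every smooth exact level is constant. In fact, exactness places no restriction on the germ of $q$ at a point.

**Theorem IV.1 (Smooth examples).** *Let $q_0$ be $C^\infty$ near $0$, with $0<\underline q<q_0(0)<\overline q$. There is an exact $C^\infty$ noise level $q:\mathbb R^n\to(\underline q,\overline q)$ that equals $q_0$ near $0$.*

The integral condition is also best possible, for every modulus.

**Theorem IV.2 (Sharpness).** *Let $\mathcal I(\omega)<\infty$ and $\tau>0$. There is an exact $\mathbb Z^n$-periodic noise level $q$ such that $q(0)=\tau$ and $q(x)\le\tau+\omega(|x|)$ near $0$. Off $\mathbb Z^n$, it is $C^\infty$ and strictly greater than $\tau$.*

In both theorems $c=1$. For example, a nonconstant exact level can have growth $O(r^2\log^\theta(1/r))$ at a global minimizer if and only if $\theta>2/n$. For these moduli the examples are differentiable everywhere.

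The construction first lets the noise level at each state be random. It then replaces the randomness by rapid oscillation, as in relaxed control [8], working on one region at a time. The error made in each region is cancelled exactly by a control placed in a region that is still random.

### A. Randomized levels

Let $\mathbb T=\mathbb R^n/\ell\mathbb Z^n$. A *mixture* is a compactly supported measure $\mu=\mu_x(ds)\,dx$ on $\mathbb T\times[0,\infty)$ in which each $\mu_x$ is a probability measure. Put $e_\xi(x,s)=e^{i\xi\cdot x-|\xi|^2s}$. We call $\mu$ *balanced* if

$$\int e_\xi\,d\mu=0\qquad\text{for all nonzero }\xi\in(2\pi/\ell)\mathbb Z^n .$$

Comparing Fourier coefficients shows that, for any $\tau>0$, this is equivalent to

$$\int_{\mathbb R^n}\int p_{s+\tau}(x-y)\,\mu_x(ds)\,dx=1\qquad\text{for all }y.\tag{4}$$

We may take $\tau=0$ if the support avoids $s=0$. By (4), mixtures independent of $x$ are balanced, and balance is preserved when $\ell$ is replaced by a multiple.

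A *box* is a set $U\times[a,b]$, where $U$ is an open ball in $\mathbb T$ and $0<a<b$. A mixture *has room* in a box if $\mu\ge\gamma\,dx\,ds$ there for some $\gamma>0$.

### B. Removing randomness

We use the theorem of Lebeau and Robbiano [9] on the torus. Given a nonempty open $U\subset\mathbb T$ and $T>0$, there is a constant $C$ with the following property. For each $u_0\in L^2(\mathbb T)$, there is an $f$ supported in $U\times(0,T)$, with $\|f\|_2\le C\|u_0\|_2$, such that the solution of

$$\partial_tu=\Delta u+f,\qquad u(0)=u_0\tag{5}$$

vanishes at time $T$.

By a standard cutoff argument, we may take $f\in C_c^\infty(U\times(0,T))$ with $\|f\|_{C^1}\le C\|u_0\|_2$. To see this, let $u$ be steered to zero from $U'\times(T/3,2T/3)$, where $U'\Subset U$, and let $\bar u$ be the uncontrolled solution. Choose $\theta\in C_c^\infty(U)$ equal to $1$ near $\overline{U'}$. Choose a smooth $\zeta(t)$ equal to $1$ for $t\le T/3$ and to $0$ for $t\ge2T/3$. Then $(1-\theta)u+\theta\zeta\bar u$ solves (5) with a control of the required kind, by interior parabolic estimates.

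**Lemma IV.3.** *Let $\mu$ be balanced, and let $O\subset\mathbb T$ be open. Suppose that $\mu_x$ is supported in $[\alpha,\alpha']$ for $x\in O$, and let $\bar q:O\to[\alpha,\alpha']$ be smooth. Suppose also that $\mu$ has room in a box $U\times[a,b]$ with $U\cap O=\emptyset$ and $b<\alpha$.*

*Then there are a balanced mixture $\mu'$ and a function $q:O\to[\alpha,\alpha']$ such that $q-\bar q\in C_c^\infty(O)$ and $\mu'_x=\delta_{q(x)}$ on $O$. Over the complement of $O$, we have $\mu'\ge\mu/2$, and $\mu'=\mu$ outside the box.*

*Proof.* Take a grid of mesh $\ell/j$. On each grid cube contained in $O$, choose a measurable function whose distribution is the average of $\mu_x$ over that cube. Give the function the value $\alpha$ elsewhere. Mollify it and blend it with $\bar q$ using a cutoff in $C_c^\infty(O)$, changing it by at most $1/j$ in $L^1(O)$.

This gives $q_j:O\to[\alpha,\alpha']$ with $q_j-\bar q\in C_c^\infty(O)$. By uniform continuity of test functions, the measures

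$$\nu_j=1_O(x)\,(\delta_{q_j(x)}-\mu_x)\,dx$$

tend weakly to zero. Thus $c_j(\xi):=\int e_\xi\,d\nu_j\to0$, while $|c_j(\xi)|\le2\ell^ne^{-\alpha|\xi|^2}$.

Define real functions $u_j$ of mean zero by

$$\int_{\mathbb T}e^{i\xi\cdot x}u_j\,dx=|\xi|^{-2}e^{b|\xi|^2}c_j(\xi),\qquad\xi\ne0 .$$

Since $b<\alpha$, dominated convergence gives $\|u_j\|_2\to0$. Let $f_j$ be a smooth null control for $u_j$ in time $b-a$, and put $\varphi_j(x,s)=f_j(x,b-s)$. Testing (5) against $e_\xi(x,b-t)$ gives $\iint e_\xi\varphi_j=-|\xi|^{-2}c_j(\xi)$. Integration by parts then gives

$$\iint e_\xi\,\partial_s\varphi_j=-c_j(\xi).$$

Moreover, $\int\partial_s\varphi_j\,ds=0$ for every $x$, and $\|\partial_s\varphi_j\|_\infty\to0$. For large $j$, the measure $\mu'=\mu+\nu_j+\partial_s\varphi_j\,dx\,ds$ has all the stated properties. ∎

### C. Creating room at lower levels

Lemma IV.3 requires room below the levels being replaced. To create it, let $L=\partial_s+\Delta$. Suppose that $\psi\in L^1(\mathbb R^{n+1})$ has compact support over a ball in $\mathbb T$, and that $L\psi$ is a finite measure. Put $H=\int\psi\,ds$, so that $\Delta H$ is the $x$-marginal of $L\psi$. For $\beta\in C_c^\infty(\mathbb R)$ with $\int\beta=1$, define

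$$\mathcal N\psi=L\big(\psi-\beta(s)H(x)\big)=L\psi-\beta'H-\beta\,\Delta H.\tag{6}$$

This measure has zero $x$-marginal. It annihilates every $e_\xi$, because $(-\partial_s+\Delta)e_\xi=0$. Adding it to a balanced mixture therefore gives a balanced mixture, provided the sum is nonnegative and supported in $s\ge0$.

**Lemma IV.4.** *Let $\mu$ be balanced with room in $U\times[a,b]$, and let $0\le a'<a$. There is a balanced mixture $\mu'\ge\mu/2$ that equals $\mu$ outside $U\times[a',b]$. For every $a''>a'$, it has room in some box inside $U\times(a',a'')$.*

*Proof.* Translate coordinates so that $U$ is centered at $0$ and $a'=0$. Let $\kappa(x)=\lambda|x|^4$, with $\lambda$ so large that $\{\kappa\le b\}\subset U$. For $s>0$, put

$$w=(1-\kappa/s)_+,\qquad v=e^{\Lambda s}w^3,$$

and let $v=0$ for $s\le0$. On $s>0$ the function $v$ is $C^2$, and

$$e^{-\Lambda s}Lv=\Lambda w^3+\frac{3w^2\kappa}{s^2}-\frac{3w^2\Delta\kappa}{s}+\frac{6w|\nabla\kappa|^2}{s^2}.$$

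Let $w_0=8/(n+10)$. Since $\kappa\Delta\kappa=\frac{n+2}4|\nabla\kappa|^2$, the last term dominates the negative term when $w\le w_0$. When $w>w_0$, use

$$3\Delta\kappa/s\le2\kappa/s^2+18(n+2)^2\lambda,$$

and choose $\Lambda=18(n+2)^2\lambda/w_0$. In both cases we obtain, for $0<s\le b$,

$$w^2\kappa/s^2\le Lv\le C(1+\kappa/s^2)\,1_{\{s>\kappa\}}.\tag{7}$$

In particular, $Lv\ge1/(36\kappa)$ where $0<2\kappa\le s\le\min(3\kappa,b)$.

Let $\psi=\zeta(s)v$, where $\zeta$ is smooth, equals $1$ for $s\le a$, and vanishes for $s\ge b$. Since $\|v(\cdot,s)\|_1\to0$ as $s\downarrow0$, the distribution $L\psi$ has no singular part on $s=0$. By (7), $\int|L\psi|\,ds$ is bounded in $x$.

Take $\beta$ supported in $(a,b)$. Then $\mathcal N\psi$ equals $Lv\ge0$ for $s<a$, and it is bounded for $a\le s\le b$. So $\mu'=\mu+\theta\mathcal N\psi$ works for small $\theta>0$. ∎

### D. Proof of Theorem IV.1

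We push the random region to infinity through increasing periods, as in the construction of Toeplitz sequences [10].

Choose $a_0>a_1>\dots>\underline q$ and $b<\overline q$ with $a_0<q_0(0)<b$. Let $\bar q$ be smooth and $\mathbb Z^n$-periodic, with values in $[a_0,b]$, and equal to $q_0$ near $0$. Put

$$V_j=B_{1/4}+3^j(\tfrac12,\dots,\tfrac12)+3^j\mathbb Z^n .$$

These unions of balls decrease with $j$, and $\operatorname{dist}(0,V_j)\to\infty$. Define the open sets $O_0=\mathbb R^n\setminus(\overline{V_0}\cup\mathbb Z^n)$ and $O_j=V_{j-1}\setminus V_j$ for $j\ge1$.

Start with $\mu_x$ uniform on $[a_0,b]$. At step $j=0,1,\dots$, use the period $\ell=3^j$. Inductively, the current mixture is balanced, has levels in $[a_j,b]$, and has room in $U\times[a_0,b]$ for each ball $U$ of $V_j$.

Apply Lemma IV.4 with $a'=a_{j+1}$ to create room over $V_j$ below the level $a_j$. Then apply Lemma IV.3 to $O_j$ with the range $[a_j,b]$. Over $V_j$, the new mixture is at least a quarter of the old one, so the induction continues. Later steps do not change the mixture over $O_j$.

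The resulting $q$ is $\bar q$ plus a locally finite sum of smooth functions, each vanishing near $0$. It is therefore smooth, equals $q_0$ near $0$, and takes values in $(\underline q,b]$. After step $j$, the mixture equals $\delta_{q(x)}$ for almost every $x\notin V_j$. By (4),

$$\Big|\int p_{q(x)}(x-y)\,dx-1\Big|\le2\int_{V_j}\sup_{\underline q\le t\le b}p_t(x-y)\,dx\longrightarrow0 .\qquad∎$$

For Theorem IV.2, the random region must instead shrink to a point while its levels stay below $\omega$. This is carried out in Appendix B.

## V. Examples

Consider the velocity-position model of [1], whose process covariance is

$$\Sigma=\begin{bmatrix}\Delta t&\Delta t^2/2\\ \Delta t^2/2&\Delta t^3/3\end{bmatrix}.$$

In the experiment of [1] only the measurement covariance varies, so that model is exact.

Now let $Q=\gamma(v)\Sigma$, where $v$ is the velocity. By Lemma II.1 and Theorem III.1, none of the choices $\gamma=2+\sin v$, $\gamma=2+\tanh v$ and $\gamma=e^v$ is exact at any sampling interval. For $\gamma=1+v^2$, the reduced integrand decays like $1/|v|$, so $Z_Q\equiv\infty$ and the process prior is improper.

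By contrast, $Q=\Sigma+\operatorname{diag}(0,\gamma(v))$ is exact for every $\gamma\ge0$. More generally, suppose that $Q$ depends only on $a^Tx$, and that $a^TQa$, as a function of this variable, satisfies (i) or (ii) with $n=1$. Then **$Q$ is exact if and only if $a^TQa$ is constant**. Under these hypotheses, a turn rate may govern the noise in the other coordinates, but it may not govern its own.

General matrix models allow more. Let $f_1,f_2\ge0$ be bump functions with disjoint supports, and on $\mathbb R^3$ put

$$Q(x)=I+\operatorname{diag}\big(f_1(x_2)f_2(x_3),\ f_1(x_3)f_2(x_1),\ f_1(x_1)f_2(x_2)\big).$$

This pattern is borrowed from the noncausal process in [11]. At most one entry is perturbed at any point, so $\phi_{Q(x)}(x-y)-\phi_I(x-y)$ is a sum of three terms. The $i$th term integrates to zero in $x_i$. Hence $Q$ is exact, although its dependence on the coordinates is cyclic.

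## VI. Conclusions

For a nonconstant noise level that satisfies either condition of Theorem III.1, the extended objective omits a nonconstant term of the negative log posterior. One can restore that term as in (1) when it is finite, or avoid it by evaluating the covariance at $x_{k-1}$. Smoothness alone does not rule out exact models, and at an attained minimum the dividing line is the convergence of $\mathcal I(\omega)$. We have not classified general matrix-valued covariances, and we do not know whether a nonconstant periodic exact level can be $C^1$.

## References

[1] A. Y. Aravkin and J. V. Burke. Smoothing dynamic systems with state-dependent covariance matrices. arXiv:1211.4601, 2012.

[2] G. R. Terrell and D. W. Scott. Variable kernel density estimation. *Ann. Statist.*, 20:1236–1265, 1992.

[3] D. A. Dutra, B. O. S. Teixeira, and L. A. Aguirre. Maximum a posteriori state path estimation: discretization limits and their interpretation. arXiv:1403.5194, 2014.

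[4] P. F. Tupper and X. Yang. A paradox of state-dependent diffusion and how to resolve it. arXiv:1204.1590, 2012.

[5] C. Bruni and G. Koch. Identifiability of continuous mixtures of unknown Gaussian distributions. *Ann. Probab.*, 13:1341–1357, 1985.

[6] Y. Ritov. A mixture of a normal distribution with random mean and variance: examples of inconsistency of maximum likelihood estimates. arXiv:2408.09195, 2024.

[7] N. N. Nguyen and X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.

[8] L. C. Young. *Lectures on the Calculus of Variations and Optimal Control Theory*. Saunders, 1969.

[9] G. Lebeau and L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations*, 20:335–356, 1995.

[10] K. Jacobs and M. Keane. 0-1-sequences of Toeplitz type. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 13:123–131, 1969.

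[11] Ä. Baumeler and S. Wolf. The space of logically consistent classical processes without causal order. *New J. Phys.*, 18:013036, 2016.

## VII. Appendix

### A. Proof of Theorem III.1(ii)

By part (i), it suffices to reach a contradiction when $s=q-\inf q$ is everywhere positive. Let $A=\{s<\eta\}$, and choose $y_j$ with $s(y_j)\to0$.

**Step 1: $s(y_j+\cdot)\to0$ locally uniformly along a subsequence.** Starting at $x\in A$, move a distance $|\nabla s(x)|/M$ in the direction $-\nabla s(x)$. The Hessian bound keeps $s\le s(x)$ along this segment, so the segment stays in $A$. At its end,

$$0\le s\le s(x)-|\nabla s(x)|^2/(2M).$$

Thus $|\nabla s|^2\le2Ms$ on $A$, and $\sigma=\sqrt{\min(s,\eta)}$ is Lipschitz on $\mathbb R^n$.

Pass to a subsequence along which $\sigma(y_j+\cdot)$ converges locally uniformly to a Lipschitz function $\sigma_\infty$, with $\sigma_\infty(0)=0$. Let $s_\infty=\sigma_\infty^2$ where $\sigma_\infty^2<\eta$, and let $s_\infty=\infty$ elsewhere. By (3) and Fatou's lemma, $s_\infty$ satisfies the hypotheses of Lemma III.3 with $\omega(r)=Cr^2$. Hence $\sigma_\infty\in\{0,\sqrt\eta\}$ almost everywhere, and continuity gives $\sigma_\infty\equiv0$.

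Applying Fatou's lemma to (3) at $y=y_j$ now gives $c\ge1$. Therefore $c=1$.

**Step 2: a superharmonic function.** For a measurable set $E$, define

$$Z_E(y)=\int_Ep_{s(x)}(x-y)\,dx,\qquad F_E(y)=\int_E\int_0^{s(x)}p_t(x-y)\,dt\,dx .$$

By (3) and uniqueness of Laplace transforms, $Z_{\mathbb R^n}=1$ almost everywhere.

Suppose that $s$ is bounded on $E$. The formula $F_E=\int_0^\infty p_t*1_{E\cap\{s>t\}}\,dt$ shows that $F_E$ is bounded and continuous, and that it vanishes at infinity if $E$ is bounded. In the sense of distributions,

$$\Delta F_E=Z_E-1_E .$$

So $F_E$ is subharmonic on open sets disjoint from $E$. On the interior of $E$ it is superharmonic, with $-\Delta F_E=Z_{E^c}$.

Step 1 and dominated convergence give $F_A(y_j)\to0$. Let $A'=\{s<\eta/4\}$. Since $\sigma$ is Lipschitz, we have $\eta/16\le s<\eta$ on a ball of fixed radius about each point of $\partial A'$. Hence $F_A\ge c_0$ on $\partial A'$ for some $c_0>0$. Define

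$$u=\min(F_A/c_0,1)\ \text{ on }A',\qquad u=1\ \text{ elsewhere}.$$

This function is continuous, positive and superharmonic on $\mathbb R^n$, and $u(y_j)\to0$. For $n\le2$ this is a contradiction, because positive superharmonic functions are constant.

**Step 3: the case $n\ge3$.** For bounded $E\subset A^c$, the maximum principle on $A$ gives

$$F_E\le(\sup F_E)\,u.\tag{8}$$

We also claim that, with a constant $C_1$ depending only on $n$,

$$F_{B_{4r}}(y')\le C_1F_{B_{4r}}(y)\qquad\text{for }y,y'\in\overline{B_r}.\tag{9}$$

To prove this, let $f=Z_{B_{4r}^c}$. If $|x|\ge4r$, the ball of radius $r/2$ about $5rx/(2|x|)$ lies in $B_{3r}$. Each of its points is at least as close to $x$ as any point of $B_{2r}$. Since heat kernels decrease with distance, it follows that

$$\sup_{B_{2r}}f\le Cr^{-n}\int_{B_{3r}}f .$$

On $B_{4r}$, the function $F_{B_{4r}}$ is the Green potential of $f$ plus a nonnegative harmonic function. The Green function of $B_{4r}$ is at least $C^{-1}r^{2-n}$ on $\overline{B_r}\times B_{3r}$. So the potential of $f1_{B_{2r}}$ is at most

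$$Cr^2\sup_{B_{2r}}f\le Cr^{2-n}\int_{B_{3r}}f\le CF_{B_{4r}}(y).$$

The remainder of $F_{B_{4r}}$ is nonnegative and harmonic on $B_{2r}$, so Harnack's inequality applies to it. This proves (9).

Let $m(r)=\sup F_{B_r}$. This function is positive and nondecreasing. Since $\int_0^\infty p_t(x)\,dt=C|x|^{2-n}$, it satisfies $m(r)\le Cr^2$. By the maximum principle, the supremum is attained on $\overline{B_r}$. For $r\ge|y_j|$, combine (9) with (8) for $E=B_{4r}\setminus A$ to get

$$m(r)\le C_1F_{B_{4r}}(y_j)\le C_1F_A(y_j)+C_1u(y_j)\,m(4r).$$

For large $j$ we have $C_1u(y_j)\le1/32$. Iterating the inequality, and using $32^{-k}m(4^kr)\to0$, gives $m(r)\le2C_1F_A(y_j)$. By monotonicity, $m(1)\le2C_1F_A(y_j)\to0$. This contradicts $m(1)>0$. ∎

### B. Proof of Theorem IV.2

Replacing $\omega(r)$ by $\omega(r/2)$ preserves the finiteness of $\mathcal I$. It is therefore enough to obtain the bound $q(x)\le\tau+\omega(2|x|)$. Also,

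$$r^n\omega(r)^{-n/2}\le n\int_0^rt^{n-1}\omega(t)^{-n/2}\,dt\to0,$$

so $\omega(r)/r^2\to\infty$ as $r\to0$. We take $\ell=1$ and work in the cell $[-\frac12,\frac12]^n$.

**Step 1: room near the origin.** Start with $\mu_x$ uniform on $[1,2]$. Apply the construction in Lemma IV.4 with $U=B_{1/4}$, $[a,b]=[1,2]$ and $a'=0$. With $\kappa=\lambda|x|^4$ as in that proof, define the band

$$D=\{2\kappa\le s\le3\kappa,\ 0<s\le2\}.$$

We obtain a balanced mixture whose density $m$ is supported in $\min(\kappa,1)\le s\le2$. By (7), there is $\gamma>0$ such that

$$m\le C(1+\kappa/s^2),\qquad m\ge\tfrac12\ \text{ for }1\le s\le2,\qquad m\ge\gamma/\kappa\ \text{ on }D.\tag{10}$$

**Step 2: moving mass down to the graph of $\omega$.** Choose $r_1<1/4$ so small that

$$\max(r^2,96\lambda r^4)\le\omega(r)<1\qquad\text{for }r\le r_1 .$$

We will remove all mass from

$$\Gamma=\{|x|<r_1,\ \omega(|x|)<s<2\}.$$

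This set is disjoint from $D$, and $m$ is bounded on it independently of $r_1$. Below, $\epsilon$ denotes quantities that tend to zero with $r_1$ and do not depend on $h$.

Given $h\in L^\infty(\Gamma)$, extended by zero, let $\bar h=\int h\,ds$ and define

$$\nu=\bar h(x)\,\delta_{\omega(|x|)}(ds)\,dx-h\,dx\,ds,\qquad\rho(y,s)=\int_{\{s'>s\}}p_{s'-s}(y-x)\,d\nu(x,s').$$

The measure $\nu$ has zero $x$-marginal, and $L\rho=-\nu$. The function $\rho$ vanishes for $s\ge2$ and is smooth near $D$. We claim that

$$|\rho|+\sqrt s\,|\nabla\rho|\le\epsilon\|h\|_\infty\ \text{ on }D,\qquad\sup_y\int_0^2|\rho(y,s)|\,ds\le\epsilon\|h\|_\infty.\tag{11}$$

The function $\int_0^2(p_t+|\nabla p_t|)\,dt$ is integrable on $\mathbb R^n$. Its integrals over balls of radius $r_1$ therefore tend to zero uniformly. This proves the second estimate. It also proves the first estimate for the part $-h\,dx\,ds$ of $\nu$.

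For the part on the graph, fix $(y,s)\in D$ and a point $x\in B_{r_1}$ with $t:=\omega(|x|)-s>0$. We show that

$$p_t(y-x)+\sqrt s\,|\nabla p_t(y-x)|\le C\omega(|x|)^{-n/2}.\tag{12}$$

If $\omega(|x|)\ge2s$, then $t\ge\omega(|x|)/2\ge s$, and (12) follows from the uniform bounds on $p_t$ and $\nabla p_t$. Otherwise,

$$96\lambda|x|^4\le\omega(|x|)<2s\le6\lambda|y|^4 .$$

Then $|x-y|\ge|y|/2\ge C^{-1}\sqrt s$. Now (12) follows from $p_t(z)\le C|z|^{-n}$ and $|\nabla p_t(z)|\le C|z|^{-n-1}$.

The integral of the right side of (12) over $B_{r_1}$ tends to zero with $r_1$, because $\mathcal I(\omega)<\infty$. This proves (11).

Next we cut off $\rho$ across the band. Let $\chi=\chi_0(\kappa/s)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,\frac13]$, and vanishes on $[\frac12,\infty)$. Put $\psi=\chi\rho$ for $s>0$, and $\psi=0$ for $s\le0$. Then $\psi$ has compact support over $U$.

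As $s\downarrow0$, the support of $\psi(\cdot,s)$ shrinks to a point. Dominated convergence with respect to $|\nu|$ gives $\|\psi(\cdot,s)\|_1\to0$, so $L\psi$ has no boundary term at $s=0$. Since $\chi=1$ near the support of $\nu$ in $s>0$,

$$L\psi=-\nu+\mathcal Eh,\qquad\mathcal Eh:=\rho\,L\chi+2\nabla\chi\cdot\nabla\rho .$$

The function $\mathcal Eh$ is supported in $D$, where $|L\chi|\le C/s$ and $|\nabla\chi|\le C/\sqrt s$. By (11), $|\mathcal Eh|\le\epsilon\|h\|_\infty/\kappa$.

Use (6) with $\beta$ supported in $(1,2)$. This gives

$$-\mathcal N\psi=\nu-\mathcal Eh+\mathcal Rh,\qquad\mathcal Rh:=\beta'\!\int\psi\,ds+\beta\!\int\mathcal Eh\,ds .$$

The map $\mathcal R$ is linear, and $\mathcal Rh$ is supported in $1<s<2$. The sections of $D$ have length at most $\kappa$, so $\|\mathcal Rh\|_\infty\le\epsilon\|h\|_\infty$.

For small $r_1$, a Neumann series solves

$$h=(m+\mathcal Rh)|_\Gamma,$$

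with $\|h\|_\infty$ bounded independently of $r_1$. By (10), taking $r_1$ smaller if necessary gives $|\mathcal Eh|\le m/4$ and $|\mathcal Rh|\le m/4$. In particular $h\ge0$, so the part of $\nu$ on the graph is nonnegative.

The measure

$$\mu^0=m+\nu-\mathcal Eh+\mathcal Rh$$

vanishes on $\Gamma$ and is at least $m/2$ elsewhere. It is therefore a balanced mixture, with room in every box contained in $D$. Its levels lie in $[\kappa(x),\omega(|x|)]$ for $|x|<r_1$, and in $[\lambda r_1^4,2]$ for all other $x$.

**Step 3: removing the randomness.** Let $r_j=2^{1-j}r_1$ for $j\ge1$. Define

$$O_0=\mathbb T\setminus\overline{B_{r_1}},\qquad O_j=\{r_{j+1}<|x|<r_j\}\quad(j\ge1).$$

Choose a smooth function $\bar q$ on $\mathbb T$ that equals $\kappa$ on $B_{r_1}$ and takes values in $[\lambda r_1^4,2]$ elsewhere.

Apply Lemma IV.3 to $O_0,O_1,\dots$ in turn. Use the range $[\lambda r_1^4,2]$ for $O_0$, and the range $[\lambda r_{j+1}^4,\omega(r_j)]$ for $O_j$ with $j\ge1$. At step $j$, use a box contained in

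$$D\cap\{|x|<r_{j+1},\ s<\lambda r_{j+1}^4\}.$$

Over the region that is still random, each step changes the mixture only inside $D$ and keeps at least half of it. The support conditions and the room needed for later steps are therefore preserved.

We obtain a function $q_*$ that is smooth and positive on $\mathbb T\setminus\{0\}$, with $q_*(0)=0$ and $q_*(x)\le\omega(2|x|)$ near $0$. After step $j$, the balanced mixture differs from $\delta_{q_*(x)}\,dx$ only over $B_{r_{j+1}}$. The mixtures thus converge in total variation, and $\delta_{q_*(x)}\,dx$ is balanced. By (4), the noise level $q=\tau+q_*$ is exact. ∎
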